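# Barrier coverage by distance-limited drones: near-linear time on the integer grid and a high-precision approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segment $[0,L]$ (the barrier) and $m$ depots are given in the plane. A drone leaves a depot, flies along a part of the barrier and returns, and its path may not be longer than $q$. The MinSum problem asks for a cover of the barrier by at most $n$ drones with the least total path length. Erzin and Shadrina solved a discretization of this problem in $O(mnL^2)$ time, or $O(mL^2)$ time for an unlimited fleet, and left an approximation scheme for real endpoints as future work.

We prove that the length of the cheapest flight over a segment satisfies the Monge inequality, and obtain three algorithms for the real RAM with square roots. If all endpoints are integers, an optimal cover is found in $O(m\log m+L\log n\log^2m)$ time. If only the points where the depot changes must be integers, as in the earlier algorithms, a cover with real endpoints that is no longer than any such cover is found in $O(n(m+L)\log^3(nmL))$ time. For arbitrary real endpoints, a $(1+\varepsilon)$-approximate cover is found in $O(mn^2\log^4(mn/\varepsilon))$ time, independently of $L$ and without exceeding $q$ or $n$. We also prove that both discretized problems are NP-hard when the input is written in binary.

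## 1 Introduction

A pipeline, a border or a power line can be inspected by drones that take off from fixed depots. The battery limits the length of a flight, so the object has to be divided among several drones. When the object is modelled by a line segment, this is a barrier coverage problem. The usual criteria are the number of drones (MinNum), the longest path (MinMax) and the total length of the paths (MinSum). This paper deals with the last of them.

In much of the work on MinSum, a sensor moves once and then covers a disk [4,6]. In the routing model studied here, a drone covers the points it flies over and has to return. For one depot and several segments on a line, Bereg et al. [3] gave polynomial algorithms for the number of tours and for their total length. Díaz-Báñez et al. [7] showed that the corresponding makespan problem is strongly NP-hard for two drones.

The model with several depots and a variable number of drones in each is due to Erzin and Shadrina. In [9] they solved MinSum for an unlimited fleet in $O(mL^3)$ time. In [10] they reduced this to $O(mL^2)$ (algorithm $A_1$) and handled a fleet of at most $n$ drones in $O(mnL^2)$ time (algorithm $A_2$); see also [11]. We know of no better bounds. These algorithms require drones of different depots to meet at integer points. An FPTAS for the problem without this requirement is proposed in [10] as future work.

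### 1.1 Our Contribution

Let $\nu\le n$ be the least number of drones that can cover the barrier. Running times count arithmetic operations, comparisons and square roots.

1. If all drones meet at integer points, an optimal cover can be found in $O(m\log m+L\log n\log^2m)$ time. For an unlimited fleet the factor $\log n$ disappears (Theorem 1).
2. The algorithms of [9,10] also let two drones of the *same* depot meet at a non-integer point. In $O(\nu(m+L)\log^3(\nu mL))$ time we find a cover with real endpoints that is no longer than any cover of this kind (Theorem 2). Up to logarithms, this is at least $L$ times faster than $A_2$, and the result is never worse.
3. With arbitrary real endpoints, a cover within a factor $1+\varepsilon$ of the optimum can be found in $O(m\nu^2\log^4(m\nu/\varepsilon))$ time (Theorem 3). The time is polynomial in $m$, in the number of drones in the output and in $\log(1/\varepsilon)$. It does not depend on $L$ or $q$.
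4. Both discretized problems are NP-hard for binary input (Theorem 4). So, unless P = NP, they have no algorithm whose bit complexity is polynomial in the input length.

The algorithms rest on a geometric fact: the Monge inequality survives taking the minimum over the depots (Lemma 2). Theorem 1 combines this fact with the shortest path algorithms of Wilber [19] and of Chi and Lian [5]. Exchanging the tails of two paths and charging for every edge are standard techniques for Monge graphs [1,2]. Indexing a dynamic program by rounded cost is familiar from knapsack approximation [13], and by itself it gives a time polynomial in $1/\varepsilon$. We obtain the logarithmic dependence by showing that the table consists of few concave pieces, which can be found without filling it.

Section 2 states the problem. Section 3 presents the algorithms, and Section 4 shows how to calculate the functions they use. Section 5 proves NP-hardness, and Section 6 concludes.

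## 2 Problem Formulation

The barrier is the segment $[0,L]$ of the horizontal axis. Depot $i$ is at $(x_i,y_i)$. As in [10], $y_i\ge0$ and $x_1<\dots<x_m$. Put
$$d_i(z)=\sqrt{(z-x_i)^2+y_i^2},\qquad u_i(z)=d_i(z)-z,\qquad v_i(z)=d_i(z)+z .$$
The functions $u_i$ and $v_i$ are convex, $u_i$ is nonincreasing, and $v_i$ is nondecreasing. A drone of depot $i$ covers $[a,b]$ by flying along a triangle of perimeter
$$c_i(a,b)=d_i(a)+(b-a)+d_i(b)=u_i(a)+v_i(b).$$
We use this formula for all real $a,b$, including $a>b$. Let $c(a,b)=\min_i c_i(a,b)$, and let $\iota(a,b)$ be the *largest* index that attains the minimum. The function $c$ is continuous, nonincreasing in $a$ and nondecreasing in $b$.

**Definition 1.** A *cover* $C$ is a partition $0=z_0<\dots<z_k=L$ together with depots $i_1,\dots,i_k$ such that $c_{i_j}(z_{j-1},z_j)\le q$ for all $j$. It has $|C|=k$ drones and length $\ell(C)=\sum_jc_{i_j}(z_{j-1},z_j)$. It is a *$Z$-cover* if all $z_j$ belong to a set $Z$. For integer $L$, it is *integer* if all $z_j$ are integers, and *semi-integer* if $z_j$ is an integer whenever $i_j\ne i_{j+1}$.

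Except in semi-integer covers, we always take $i_j=\iota(z_{j-1},z_j)$ and identify a cover with its partition.

**Problem MinSum.** *Find a cover of minimum length among those with at most $n$ drones.*

We denote this minimum by $\mathrm{OPT}$. The complexity analysis in [10] assumes that each drone covers a segment of length at least 1. This is automatic in integer covers, and we do not impose it on other covers.

The farthest point that a drone can reach from $a$ with a path of length at most $r$ is
$$R_i(a,r)=\max\{b: c_i(a,b)\le r\},\qquad R(a,r)=\max_iR_i(a,r),$$
where $\max\emptyset=-\infty$. These functions are nondecreasing in both arguments, and
$$R(a,r)\ge b\iff c(a,b)\le r,\qquad c(a,b)<r\ \Longrightarrow\ R(a,r)>b. \tag{1}$$
The same holds for $R_i$ and $c_i$. Explicitly, $R_i(a,r)=V_i(r-u_i(a))$, where
$$V_i(x_i+w)=x_i+\frac{w^2-y_i^2}{2w}\quad\text{for } w>0,$$
$V_i(x_i)=x_i$ if $y_i=0$, and $V_i=-\infty$ in all other cases. Where it is finite, $V_i$ is concave and strictly increasing.

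The number $\nu$ is the number of greedy steps $z\leftarrow R(z,q)$ needed to get from $0$ to $L$ or beyond (cf. [9]). It is found in $O(m\nu)$ time. The algorithms below assume that the instance is feasible, that is, a cover exists and $\nu\le n$. They run on a real RAM with square roots. In time bounds, $\log x$ stands for $\log_2(x+2)$.

## 3 Algorithms

We begin with the properties of $c$. The difference of the distances to two depots need not be monotone along the barrier. The first lemma shows that it can decrease only where the choice between the two depots is already decided.

**Lemma 1.** *Let $i<j$ and $\Delta=d_i-d_j$. If $z<z'$ and $\Delta(z)>\Delta(z')$, then the numbers $\Delta(z)+\Delta(b)$ and $\Delta(z')+\Delta(b)$, $b\in\mathbb R$, are either all positive or all negative.*

*Proof.* Let $w=x_j-x_i>0$. If $y_i=y_j$, then $\Delta(z)=d_i(z)-d_i(z-w)$ is nondecreasing by convexity, and there is nothing to prove.

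Let $y_i>y_j$. Every point of the axis is strictly closer to depot $j$ than to $(x_j,y_i)$, and the latter point is at distance $w$ from depot $i$. Hence $\Delta>-w$ everywhere. Put $\bar z=x_j+wy_j/(y_i-y_j)$. We claim that $\Delta$ is nondecreasing on $(-\infty,\bar z]$ and exceeds $w$ on $[\bar z,\infty)$.

If $y_j=0$, then $d_j$ has slope $-1$ to the left of $\bar z=x_j$, while $\Delta(x)-w=d_i(x)-(x-x_i)>0$ for $x\ge\bar z$. If $y_j>0$, use the positive, decreasing and convex function $g(t)=\sqrt{1+t^2}-t$. With $t_i=(x-x_i)/y_i$ and $t_j=(x-x_j)/y_j$ we have
$$\Delta(x)-w=y_ig(t_i)-y_jg(t_j),\qquad \Delta'(x)=g'(t_i)-g'(t_j).$$
Since $t_i\ge t_j$ for $x\le\bar z$ and $t_i\le t_j$ for $x\ge\bar z$, the claim follows.

The hypothesis now forces $z'>\bar z$, so $\Delta(z)>\Delta(z')>w$ and all the sums are positive. The case $y_i<y_j$ is the mirror image, and there all the sums are negative. ∎

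**Lemma 2.** *The index $\iota(a,b)$ is nondecreasing in each argument. Moreover, for all real $a\le a'$ and $b\le b'$,*
$$c(a,b)+c(a',b')\le c(a,b')+c(a',b). \tag{2}$$

*Proof.* Let $j=\iota(a,b)$, $i<j$ and $\Delta=d_i-d_j$, so that $\Delta(a)+\Delta(b)\ge0$. Then $\Delta(a')+\Delta(b)\ge0$. This is clear if $\Delta(a')\ge\Delta(a)$, and otherwise it follows from Lemma 1. So no depot $i<j$ is strictly better than $j$ at $(a',b)$, and $\iota(a',b)\ge j$. The second argument is treated in the same way.

For (2), put $g=\iota(a,b')$ and $h=\iota(a',b)$. If $g=h$, it suffices to note that $c_g$ satisfies (2) with equality.

If $g<h$, let $\Delta=d_g-d_h$. Then $\Delta(a)+\Delta(b')\le0\le\Delta(a')+\Delta(b)$, so Lemma 1 gives $\Delta(b)\le\Delta(b')$. Therefore
$$c_g(a,b)+c_h(a',b')-c_g(a,b')-c_h(a',b)=\Delta(b)-\Delta(b')\le0 .$$

If $g>h$, let $\Delta=d_h-d_g$. Then $\Delta(a')+\Delta(b)\le0\le\Delta(a)+\Delta(b')$, so Lemma 1 gives $\Delta(a)\le\Delta(a')$. Therefore
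$$c_h(a,b)+c_g(a',b')-c_g(a,b')-c_h(a',b)=\Delta(a)-\Delta(a')\le0 .$$
In both cases (2) follows. ∎

The next lemma is the usual exchange argument for Monge weights [1,2]. We include the proof to check that it respects the bound $q$.

**Lemma 3.** *Given covers $P,Q$ with $|P|<n<|Q|$, one can construct in $O(|Q|)$ time the partitions of two covers $P',Q'$ such that*
$$|P'|=n,\qquad |Q'|=|P|+|Q|-n,\qquad \ell(P')+\ell(Q')\le\ell(P)+\ell(Q).$$
*They use only partition points of $P$ and $Q$.*

*Proof.* Let $P=(a_0,\dots,a_k)$, $Q=(b_0,\dots,b_l)$ and $h=n-k$. Take the least $j\ge1$ with $b_{j+h}\le a_j$. It exists because $j=k$ qualifies. Then $a_{j-1}\le b_{j+h-1}<b_{j+h}\le a_j$. Put
$$P'=(b_0,\dots,b_{j+h-1},a_j,\dots,a_k),\qquad Q'=(a_0,\dots,a_{j-1},b_{j+h},\dots,b_l).$$
Both new segments lie in $[a_{j-1},a_j]$, so each can be covered by one drone. The inequality for the lengths is (2). ∎

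**Definition 2.** A cover is *irreducible* if $c(z_{j-1},z_{j+1})>q$ for all $0<j<k$.

**Lemma 4.** *If $a\le b\le e$, then $c(a,e)\le c(a,b)+c(b,e)$. Hence any cover can be made irreducible without increasing its length or its number of drones. An irreducible cover has fewer than $2\nu$ drones. If $\nu\ge2$, then $\mathrm{OPT}\ge\nu q/3$.*

*Proof.* The first claim follows from $c_i(a,e)\le c_i(a,b)+2(e-b)$ and $c(b,e)\ge2(e-b)$. So adjacent segments can be merged for as long as the bound $q$ allows.

Take an irreducible cover with $k$ drones. Each segment of a cover with $\nu$ drones contains at most two of its $k+1$ partition points, so $k+1\le2\nu$. Any two consecutive drones of the irreducible cover together fly more than $q$. Its length is therefore at least $\lfloor\nu/2\rfloor q$, which is at least $\nu q/3$ for $\nu\ge2$. ∎

In Section 4 (Lemma 6) we show that $c(a,b)$ and $\iota(a,b)$ can be evaluated in $O(\log^2m)$ time after $O(m\log m)$ preprocessing. We continue the numbering of the algorithms in [10].

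### 3.1 Algorithm $A_3$

This algorithm finds a shortest $Z$-cover for a given set $Z=\{0=\zeta_0<\dots<\zeta_N=L\}$.

We use two known results. Consider the graph on $0,\dots,N$ with an edge of finite real weight $w(s,t)$ for all $s<t$. Suppose that $w(s,t)+w(s',t')\le w(s,t')+w(s',t)$ whenever $s<s'<t<t'$.

- A shortest path from $0$ to $N$ can be found with $O(N)$ operations and weight evaluations [19].
- For $1\le n\le N$, a shortest path from $0$ to $N$ with exactly $n$ edges can be found with $O(N\log n)$ operations and weight evaluations [5, Theorem 1.2].

**Step 1.** For each $s$, find the largest $r(s)$ with $c(\zeta_s,\zeta_{r(s)})\le q$. Since $r(s)$ is nondecreasing, one scan with $O(N)$ evaluations suffices. Define
$$w(s,t)=c(\zeta_s,\zeta_t)+(Nq+1)\max\{0,\,t-r(s)\}.$$

**Step 2.** Find a shortest path. If it has more than $n$ edges, replace it by a shortest path with exactly $n$ edges. Return the path if its weight is at most $Nq$. Otherwise report that there is no $Z$-cover with at most $n$ drones.

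**Theorem 1.** *Algorithm $A_3$ finds a shortest $Z$-cover with at most $n$ drones, or reports that none exists, in $O(m\log m+N\log n\log^2m)$ time. For an unlimited fleet the time is $O(m\log m+N\log^2m)$. For integer covers these bounds hold with $N=L$.*

*Proof.* The first term of $w$ satisfies the Monge inequality by Lemma 2. So does the second, because it is a convex function of $t-r(s)$ and $r$ is nondecreasing. A path has weight at most $Nq$ exactly when it is a cover, and then its weight is the length of the cover.

Suppose that the shortest path is a cover $Q$ with $|Q|>n$, and let $P$ be a shortest $Z$-cover with at most $n$ drones. If $|P|<n$, Lemma 3 gives a $Z$-cover $P'$ with $n$ drones and
$$\ell(P')\le\ell(P)+\ell(Q)-\ell(Q')\le\ell(P).$$
So it suffices to consider paths with exactly $n$ edges. The time bounds follow from the cited results and Lemma 6. ∎

With Schieber's earlier algorithm [17] in place of the preprint [5], the time is $O(m\log m+N^{1+o(1)}\log^2m)$.

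A larger set $Z$ lets $A_3$ match or improve every solution that $A_1$ and $A_2$ can produce.

**Theorem 2.** *Let $L$ be an integer. In $O(\nu(m+L)\log^3(\nu mL))$ time one can find a cover with at most $n$ drones, not necessarily semi-integer, that is no longer than any semi-integer cover with at most $n$ drones.*

*Proof.* For $a,b\in[0,L]$, let $G(a)=\min\{L,R(a,q)\}$, and let $H(b)$ be the least $a\ge0$ with $c(a,b)\le q$. Let $Z$ consist of the abscissas $x_i$ that lie in $[0,L]$ and of all iterates $G^j(a)$, $H^j(a)$ with $j\ge0$ and $a\in\{0,\dots,L\}$. Since $G^\nu\equiv L$ and $H^\nu\equiv0$, we have $|Z|=O(\nu L+m)$. The greedy cover is a $Z$-cover, so $A_3$ returns a cover.

The largest depot that attains $R(a,q)$ is $\iota(a,R(a,q))$, which is nondecreasing in $a$. So $G$ can be applied to a sorted list of $L+1$ points in $O((m+L)\log L)$ time: try all depots for the middle point, split the depots at the largest best one, and recurse. The map $H$ is symmetric. Together with Theorem 1 this gives the time bound.

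It remains to turn a semi-integer cover into a $Z$-cover without increasing its length or its number of drones. Take a maximal run of drones of one depot $i$. It covers a segment $[a,b]$ with integer ends. Replace the run by a shortest cover $a=z_0<\dots<z_k=b$ that uses only depot $i$ and no more drones. Such a cover exists by compactness, and its length is
$$b-a+d_i(a)+d_i(b)+2\sum_{0<j<k}d_i(z_j).$$
Let $x\in Z$ be the point of $[a,b]$ nearest to $x_i$. If $j\ge1$ and $z_j<x$, then drone $j$ flies exactly $q$, since otherwise a small shift of $z_j$ to the right would shorten the cover. Likewise, drone $j$ flies exactly $q$ if $z_{j-1}>x$.

Now move each $z_j<x$ to $\min\{G^j(a),x\}$ and each $z_j>x$ to $\max\{H^{k-j}(b),x\}$. Discard degenerate segments and serve the others from their cheapest depots. Since $H^{k-j}(b)\le z_j\le G^j(a)$, the points move towards $x$ without passing it, and $a,b$ stay fixed. A segment that did not contain $x$ cost exactly $q$, and it now costs at most $q$. A segment that contained $x$ can only shrink. All the new points are in $Z$. ∎

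### 3.2 Algorithm $A_4$

We now allow arbitrary real partition points. If $\nu=1$, one drone is optimal by Lemma 4, so let $\nu\ge2$. Given $0<\varepsilon\le1$, scale the plane so that
$$q=\lceil18/\varepsilon\rceil .$$
We round the *lengths of the flights* up to integers and leave the partition points unrounded. Since $q$ is an integer, this does not affect feasibility.

For an integer charge $\lambda\ge1$, the *rounded weight* of a cover is
$$\sum_j\bigl(\lceil c(z_{j-1},z_j)\rceil+\lambda\bigr).$$
We first minimize it over covers with any number of drones.

**Forward recursion.** Let $W(s)$ be the set of integers in $[s-\lambda-q,\,s-\lambda]$. The farthest point reachable with an integer budget $s\ge0$ is given by
$$B(s)=\max\Bigl\{0,\ \max_{t\in W(s),\ t\ge0}R\bigl(B(t),\,s-\lambda-t\bigr)\Bigr\}. \tag{3}$$
Replacing $(s,t)$ by $(s+1,t+1)$ shows by induction that $B$ is nondecreasing. If $B(s)>0$, let $t(s)$ be the least maximizer in (3). Let $s^*$ be the least $s$ with $B(s)\ge L$.

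**Backward recursion.** Starting from $s^*$, apply $t(\cdot)$ until a budget with $B=0$ is reached. This gives $s_0<\dots<s_k=s^*$. Put $z_j=B(s_j)$ for $j<k$ and $z_k=L$, and call this sequence $C_\lambda$.

**Lemma 5.** *The sequence $C_\lambda$ is an irreducible cover of minimum rounded weight.*

*Proof.* Take any cover $(z'_j)$, and let $s'_j$ be the rounded weight of its first $j$ drones. By (1), (3) and induction, $B(s'_j)\ge z'_j$. So $s^*$ exists and is a lower bound on the rounded weight of every cover.

The sequence $C_\lambda$ is nondecreasing, and $\lceil c(z_{j-1},z_j)\rceil\le s_j-s_{j-1}-\lambda\le q$. Its rounded weight is therefore at most $s^*$. Deleting a degenerate segment, or merging two segments by Lemma 4, would lower the rounded weight by at least $\lambda$. By the lower bound, neither is possible. ∎

In Section 4 (Lemma 9) we compute $C_\lambda$ without tabulating (3).

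**Choice of the charge.** If $|C_1|\le n$, return $C_1$. Otherwise consider $\lambda=\nu q+1$. A cover with $\nu$ drones has rounded weight at most $\nu(q+\lambda)<(\nu+1)\lambda$, so $|C_\lambda|=\nu\le n$ for this charge. Bisection between $1$ and $\nu q+1$ therefore finds an integer $\lambda$ with
$$|C_\lambda|>n\ge|C_{\lambda+1}| .$$
If $|C_{\lambda+1}|=n$, return $C_{\lambda+1}$. Otherwise apply Lemma 3 to $P=C_{\lambda+1}$ and $Q=C_\lambda$, and return $P'$.

**Theorem 3.** *For every feasible instance and $0<\varepsilon\le1$, algorithm $A_4$ returns a cover with at most $n$ drones and length at most $(1+\varepsilon)\mathrm{OPT}$ in $O(m\nu^2\log^4(m\nu/\varepsilon))$ time. The same holds for an unlimited fleet.*

*Proof.* Put $\Phi_\lambda(C)=\ell(C)+\lambda|C|$, and let $\Phi^*_\lambda$ be its infimum over all covers. Then $\Phi^*_\lambda\le\mathrm{OPT}+\lambda n$, and $\Phi_0^*\le\mathrm{OPT}$ also for an unlimited fleet.

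By Lemma 4, the infimum may be taken over covers with fewer than $2\nu$ drones. For these covers rounding adds at most $2\nu$, and raising the charge by one adds at most another $2\nu$. Lemma 5 thus gives
$$\Phi_\lambda(C_\lambda)\le\Phi^*_\lambda+2\nu\quad(\lambda\ge1),\qquad \Phi_\lambda(C_{\lambda+1})\le\Phi^*_\lambda+4\nu\quad(\lambda\ge0).$$

If the algorithm returns $C_1$, or returns $C_{\lambda+1}$ with exactly $n$ drones, the second inequality bounds the length by $\mathrm{OPT}+4\nu$. In the remaining case Lemma 3 gives $\Phi_\lambda(P')+\Phi_\lambda(Q')\le2\Phi^*_\lambda+6\nu$. Since $\Phi_\lambda(Q')\ge\Phi^*_\lambda$,
$$\ell(P')+\lambda n\le\Phi^*_\lambda+6\nu\le\mathrm{OPT}+\lambda n+6\nu .$$
By Lemma 4, $6\nu\le18\,\mathrm{OPT}/q\le\varepsilon\,\mathrm{OPT}$.

The algorithm tries $O(\log(\nu/\varepsilon))$ charges, each with $\lambda+q=O(\nu/\varepsilon)$. The time bound follows from Lemmas 6 and 9. ∎

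## 4 Calculating the functions $c(a,b)$ and $B(s)$

### 4.1 The cheapest depot

**Lemma 6.** *After $O(m\log m)$ preprocessing, $\iota(a,b)$ and $c(a,b)$ can be found in $O(\log^2m)$ time for any real $a,b$.*

*Proof.* We must minimize $d_i(a)+d_i(b)$. If some depots lie on the closed segment between $a$ and $b$, they are exactly the minimizers. A binary search among the depots with $y_i=0$ detects this and finds the last of them.

Otherwise put $\mu=(a+b)/2$ and $\varphi=|b-a|/2$. For $\varphi>0$, the ellipses with foci $a,b$ are
$$\tau(x-\mu)^2+y^2=\frac{\varphi^2\tau}{1-\tau},\qquad 0<\tau<1,$$
and they grow with $\tau$. Let $\tau^*$ correspond to the first ellipse that meets a depot. For $\varphi=0$, put $\tau^*=1$. In both cases the cheapest depots are those that minimize $\tau^*(x_i-\mu)^2+y_i^2$. Equivalently, they minimize
$$\alpha x_i^2-2\beta x_i+y_i^2 \quad\text{at } (\alpha,\beta)=(\tau^*,\tau^*\mu).$$

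The lower envelope of these $m$ affine functions of $(\alpha,\beta)$ defines a convex subdivision of the plane of size $O(m)$. It is built in $O(m\log m)$ time by a three-dimensional convex hull algorithm [16]. Within the same time it can be prepared for point location with $O(\log m)$ tests, each comparing the query point with a line [8].

If $\varphi>0$, the value $\tau^*$ is unknown, and we use parametric search [15]. For any given $\tau\in(0,1)$, one point location yields $\min_i\{\tau(x_i-\mu)^2+y_i^2\}$. Comparing this number with $\varphi^2\tau/(1-\tau)$ decides whether $\tau$ is below, equal to or above $\tau^*$. Each test in the location of $(\tau^*,\tau^*\mu)$ asks for the sign of an affine function of $\tau^*$, so it needs at most one such comparison. The total time is $O(\log^2m)$. Resolving ties by an infinitesimal increase of $\beta$ selects the minimizer with the largest $x_i$. ∎

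### 4.2 One step of the recursion

Fix $\lambda$ and put $U=\lambda+q$. In the next two subsections, intervals of budgets are intervals of integers. For a finite nondecreasing function $f$ on an interval $J$, define
$$Tf(s)=\max_{t\in J\cap W(s)}R\bigl(f(t),\,s-\lambda-t\bigr).$$
Where $Tf(s)$ is finite, let $t(s)$ be the least maximizer, and let $i(s)=\iota\bigl(f(t(s)),Tf(s)\bigr)$. By (1), depot $i(s)$ attains the maximum at $t(s)$.

**Lemma 7.** *If $Tf(s)$ is finite and $s<s'\le\max J+U$, then $Tf(s)\le Tf(s')$, $t(s)\le t(s')$ and $i(s)\le i(s')$.*

*Proof.* When $s$ increases by one, we can keep $t$ if $s-\lambda-t<q$, and replace it by $t+1\in J$ otherwise. Hence $b=Tf(s)\le b'=Tf(s')$.

Suppose that $t=t(s)>t'=t(s')$. Then both $t$ and $t'$ lie in $W(s)\cap W(s')$. By (2) and (1),
$$c(f(t'),b)+c(f(t),b')\le c(f(t),b)+c(f(t'),b')\le(s-\lambda-t)+(s'-\lambda-t').$$
Since $t'$ is not a maximizer for $s$, we have $c(f(t'),b)>s-\lambda-t'$. Thus $c(f(t),b')<s'-\lambda-t$, and (1) gives $Tf(s')>b'$, a contradiction. The claim about $i(s)$ now follows from Lemma 2. ∎

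**Definition 3.** A *description* of $f$ with $P$ pieces and access time $E$ is a partition of $J$ into consecutive intervals $I_1,\dots,I_P$ such that $f$ is a concave sequence on each of them, together with a procedure that computes $f(t)$ in time $E$ from $t$ and its piece. The *label* of $s$ is the pair $(p(s),i(s))$, where $t(s)\in I_{p(s)}$.

By Lemma 7, both components of the label are nondecreasing in $s$.

**Lemma 8.** *Let $|J|\le U$, and let $f$ have a description with $P\le2m$ pieces and access time $E$. Put $\Theta=m(E\log U+\log^2m)$.*

*(a) For any integer $s$ and real $b_0$, the value $\max\{b_0,Tf(s)\}$ can be found in $O(\Theta)$ time.*

*(b) Let $Tf>0$ on an interval $J'$ with $|J'|\le U$. The maximal subintervals of $J'$ with a constant label are the pieces of a description of $Tf$ on $J'$ with access time $E+O(1)$. This description can be built in $O(\Theta\log U)$ time.*

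*Proof.* **One piece and one depot.** Let
$$F_{p,i}(s)=\max_{t\in I_p\cap W(s)}R_i\bigl(f(t),s-\lambda-t\bigr).$$
The sequence $\psi(t)=t+u_i(f(t))$ is convex on $I_p$, because $f$ is concave there and $u_i$ is convex and nonincreasing. Its least minimizer $t_{p,i}$ is found by binary search in $O(E\log U)$ time.

If $W(s)$ meets $I_p$, let $\hat t$ be the point of $W(s)$ nearest to $t_{p,i}$. Then
$$F_{p,i}(s)=V_i\bigl(s-\lambda-\psi(\hat t)\bigr), \tag{4}$$
and when this value is finite, $\hat t$ is the least $t$ that attains it. As a sequence in $s$, $\psi(\hat t)$ consists of the decreasing part of $\psi$, a constant stretch at the minimum, and the rest of $\psi$. It is therefore convex, and $F_{p,i}$ is concave on every interval where it is finite.

By a *test* of $(p,i)$ we mean computing $t_{p,i}$, $\hat t$ and $F_{p,i}(s)$. Once $t_{p,i}$ is stored, (4) is evaluated in time $E+O(1)$.

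**One budget.** Fix $s$. The following sweep has parameters $b_0$, $p_0\le p_1$ and $i_0\le i_1$. Start with $(b,p,i)=(b_0,p_0,i_0)$, and repeat while $p\le p_1$:

1. Test $(p,i)$ and set $b\leftarrow\max\{b,F_{p,i}(s)\}$.
2. If $i<\min\{i_1,\ \iota(f(\max I_p),b)\}$, increase $i$ by one. Otherwise increase $p$ by one.

The sweep makes at most $(p_1-p_0)+(i_1-i_0)+1$ iterations, each in $O(E\log U+\log^2m)$ time. If $Tf(s)<b_0$, it ends with $b=b_0$.

Now let $b^*=Tf(s)\ge b_0$. Write $(p^*,i^*)$ for the label of $s$, and put $a^*=f(t(s))$ and $r=s-\lambda-t(s)$. We claim that $(p^*,i^*)$ is tested, provided that
$$p_0\le p^*\le p_1,\qquad i_0\le\iota(a^*,b_0),\qquad i^*\le i_1. \tag{5}$$

Let $b\le b^*$ be the current value when the sweep leaves piece $p^*$, and let $j=\iota(a^*,b)$. By Lemma 2, $i_0\le j\le i^*$, and all thresholds used in step 2 on earlier pieces are at most $j$. So the sweep enters piece $p^*$ with $i\le j$. It leaves with $i\ge j$, because $j\le i_1$ and $a^*\le f(\max I_{p^*})$. Hence $(p^*,j)$ was tested, and $R_j(a^*,r)\le b$.

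If $j<i^*$, then $i^*$ is not a cheapest depot at $(a^*,b)$, so
$$c_j(a^*,b)<c_{i^*}(a^*,b)\le c_{i^*}(a^*,b^*)\le r .$$
By (1) this gives $R_j(a^*,r)>b$, a contradiction. Thus $j=i^*$, which proves the claim.

So under (5) the sweep ends with $b=b^*$. The least $\hat t$ among the tests with value $b^*$ is $t(s)$, which gives the label of $s$. Conditions (5) always hold for $p_0=i_0=1$, $p_1=P$, $i_1=m$. This proves (a).

**All budgets.** Find the values and labels at the two ends of $J'$ by the full sweep with $b_0=0$. Then process intervals $[s^-,s^+]$ recursively. If the labels at the two ends agree, the label is constant on the interval, and we stop. We also stop if $s^+\le s^-+1$. Otherwise run the sweep at the midpoint, with $b_0=Tf(s^-)$ and with the labels of $s^-$ and $s^+$ as $(p_0,i_0)$ and $(p_1,i_1)$. Conditions (5) hold by Lemmas 2 and 7. Then process the two halves.

The recursion has depth $O(\log U)$. Each of its sweeps has $(p_1-p_0)+(i_1-i_0)\ge1$, and on one level these numbers add up to at most $P+m$. So one level takes $O(\Theta)$ time. On an interval with constant label $(p,i)$ we have $Tf=F_{p,i}$, which is concave. We store $p$, $i$ and $t_{p,i}$ for this interval and evaluate it by (4). ∎

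### 4.3 The whole recursion

**Lemma 9.** *After the preprocessing of Lemma 6, the cover $C_\lambda$ can be found in $O\bigl(m\nu(\nu\log U+\log^2m)\log U\bigr)$ time.*

*Proof.* Let $\Lambda_0=[0,\sigma_0]$ be the set where $B=0$. Here $\sigma_0+1$ is the least $s\ge\lambda$ with $R(0,s-\lambda)>0$. It is at most $U$ and is found by binary search in $O(m\log U)$ time. Applying Lemma 7 to initial parts of $B$ shows that $t(s)$ and $i(s)$ are nondecreasing for $s>\sigma_0$.

Define the layers $\Lambda_k=\{s>\sigma_0: t(s)\in\Lambda_{k-1}\}$ for $k\ge1$. Since $t$ is nondecreasing and $s-U\le t(s)<s$, they are consecutive nonempty intervals, and
$$\Lambda_k=[\sigma_{k-1}+1,\sigma_k]\subseteq J_k=[\sigma_{k-1}+1,\sigma_{k-1}+U].$$
The budget $s^*$ lies in layer number $|C_\lambda|$, which is less than $2\nu$ by Lemmas 4 and 5.

We describe $B$ layer by layer. On $\Lambda_0$ it has one piece. Given its description on $\Lambda_{k-1}$, let $f_k$ be the function $T(B|_{\Lambda_{k-1}})$ on $J_k$. Then $f_k\le B$, and on $\Lambda_k$ the two functions have the same values and the same $t(s)$ and $i(s)$. In particular, $f_k$ is positive at the left end of $J_k$, and hence on all of $J_k$. Lemma 8(b) gives its description.

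To find $\sigma_k$, we show that for $s\in J_k$,
$$s\le\sigma_k\iff Tf_k(s)\le f_k(s). \tag{6}$$
If $s\le\sigma_k$, then $Tf_k(s)\le B(s)=f_k(s)$. If $s>\sigma_k$, let $g$ be the restriction of $B$ to $\Lambda_{k-1}\cup\Lambda_k$. The least maximizer for $Tg(\sigma_k+1)$ lies in $\Lambda_k$, and by Lemma 7 so does the least maximizer for $Tg(s)$. Hence $f_k(s)<Tg(s)\le Tf_k(s)$. This proves (6).

So $\sigma_k$ is found by binary search with $O(\log U)$ calls of Lemma 8(a). Cutting the description of $f_k$ at $\sigma_k$ gives the description of $B$ on $\Lambda_k$.

It remains to check the number of pieces. Let $P_k$ be this number on $\Lambda_k$. Each new piece increases a component of the label, so
$$P_k\le P_{k-1}+i(\sigma_k)-i(\sigma_{k-1}+1).$$
Since $P_0=1$ and $i(s)$ is nondecreasing across all layers, $P_k\le m$. Similarly, $f_k$ has at most $P_{k-1}+m-1<2m$ pieces. So every use of Lemma 8 is justified.

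The access time in layer $k$ is $O(k+1)=O(\nu)$. Each layer therefore takes $O\bigl(m(\nu\log U+\log^2m)\log U\bigr)$ time. We stop at the first $k$ with $B(\sigma_k)\ge L$ and find $s^*$ by binary search. The backward recursion follows the points $\hat t$ in (4). ∎

### 4.4 Illustration

Let $L=q=3$, and let the depots be at $(0,0)$, $(3/2,\sqrt3/2)$ and $(3,0)$. The outer depots cover $[0,3/2]$ and $[3/2,3]$ with two drones and total length 6. This is optimal, because $c(a,b)\ge2(b-a)$.

In a semi-integer cover, each of the three unit segments is served by a single depot. Only the first depot reaches the point 0, only the third reaches the point 3, and only the second reaches all of $[1,2]$. So such a cover needs at least three drones, and its least possible length is $2+3+2=7$.

Thus the discretization of [9,10] has no solution for $n=2$ and loses a factor $7/6$ for $n\ge3$. In both cases $A_4$ returns a cover of length at most $6(1+\varepsilon)$.

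## 5 Complexity of the Discretized Problems

**Theorem 4.** *Let $L$ and $q$ be integers and the depot coordinates be rational, all written in binary. It is NP-hard to decide whether there is an integer cover with at most $n$ drones whose length is at most a given rational number, even if $n=m$. The same holds for semi-integer covers.*

*Proof.* We reduce from Simultaneous Incongruences, which is NP-complete [18], [12, problem AN2]. Given integers $0\le r_t<p_t$ for $t=1,\dots,K$, it asks for an integer $X$ with $X\not\equiv r_t\pmod{p_t}$ for all $t$. Splitting each residue class into 100 classes, we may assume that $p_t\ge100$. Put
$$\Pi=\prod_tp_t,\qquad \kappa=\frac1{400\sum_t(p_t+1)},\qquad n=4K+2 .$$
It suffices to look for $X$ in $[0,\Pi]$. We first encode the question by a chain of integer roundings (related chains are studied in [14]), and then realize the chain by depots.

**An auxiliary problem.** The variables are integers $\xi_1,\dots,\xi_{n-1}$, and $\xi_0=\xi_n=0$. The problem is to maximize $\Psi=\sum_{j=1}^nh_j\rho_j$ subject to
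$$\rho_j=\gamma_j+e_{j-1}\xi_{j-1}-e_j\xi_j\ge0,\qquad j=1,\dots,n .$$
To define the coefficients, form for each $t$ two triples $(p,r,\theta)$, namely $(p_t,r_t,1)$ and $(p_t,r_t+1,-1)$. Assign these $2K$ triples to the indices $j=2,4,\dots,4K$. For each such $j$, put
$$e_j=\frac p{p+1},\quad \gamma_j=-\frac r{p+1},\quad \gamma_{j+1}=\frac{r+p-1}{p+1},\quad h_j=0.99+\theta\kappa(p+1),\quad h_{j+1}=0.99 .$$
All other $e_j$ equal 1, and $h_1=h_n=1$, $\gamma_1=\Pi$, $\gamma_n=0$. Thus $e_j\in[0.99,1]$, $h_j\in[0.98,1]$, and $|\gamma_j|\le2$ for $j\ge2$. For integer $\xi$, a negative $\rho_j$ is at most $-400\kappa$.

We have $\rho_1=\Pi-\xi_1$ and $\rho_n=\xi_{n-1}$. For $j=2,4,\dots,4K$,
$$\rho_j+\rho_{j+1}=\frac{p-1}{p+1}+\xi_{j-1}-\xi_{j+1},\qquad (p+1)\rho_j=(p+1)\xi_{j-1}-p\,\xi_j-r .$$
So every feasible solution has $\Pi\ge\xi_1\ge\xi_3\ge\dots\ge\xi_{n-1}\ge0$. With $\delta=\xi_1-\xi_{n-1}$,
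$$\Psi=\Psi_0-\frac\delta{100}+\kappa\sum_j\theta(p+1)\rho_j,\qquad \Psi_0=\Pi+0.99\sum_j\frac{p-1}{p+1},$$
where the sums run over $j=2,4,\dots,4K$ with their triples.

If $\delta\ge1$, then $\rho_j\le1+\delta\le2\delta$ for these $j$, and the choice of $\kappa$ gives $\Psi\le\Psi_0$.

If $\delta=0$, all variables with odd index equal some $X\in[0,\Pi]$. Each such $X$ gives exactly one feasible solution, and in it $(p+1)\rho_j=(X-r)\bmod p$. The two triples of $t$ together contribute $1$ to the sum in $\Psi$ if $X\not\equiv r_t\pmod{p_t}$, and $1-p_t$ otherwise.

Hence $\max\Psi=\Psi_0+\kappa K$ for a yes-instance, and $\max\Psi\le\Psi_0+\kappa(K-1)$ for a no-instance.

**The depots.** Put $M=2(\Pi+3n)$, $\eta=\kappa/(2n)$ and $q=\lceil AM^2/\eta\rceil$, where $A$ is a sufficiently large absolute constant. For $j=1,\dots,n$, take a triangle of perimeter $q$ whose left and right base angles have cosines
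$$\tfrac32h_je_{j-1}-1\qquad\text{and}\qquad\tfrac32h_je_j-1 .$$
These cosines lie in $[0.45,0.5]$, so by the law of sines all sides are longer than $0.3q$.

Replace each base length by an integer within 1 of it, and lay the bases end to end as segments $[Z_{j-1},Z_j]$, with $Z_0=0$ and $L=Z_n$. Put depot $j$ at a rational point within distance $O(1)$ of the apex of triangle $j$. Then adjust its ordinate by bisection until $c_j(Z_{j-1},Z_j)$ is within $\eta/2$ of $q-2\eta-\frac32h_j\gamma_j$. The perimeter grows with the ordinate at rate at least 1, so the apex moves by $O(M)$. All numbers have polynomial length and are computed in polynomial time.

The partial derivatives of $c_j(a,b)$ are $-(1+\cos\alpha)$ and $1+\cos\beta$, where $\alpha$ and $\beta$ are the base angles at $a$ and $b$. For $a,b$ within $M$ of $Z_{j-1},Z_j$, they differ from $-\frac32h_je_{j-1}$ and $\frac32h_je_j$ by $O(M/q)$. By the choice of $q$, for all real $\xi_{j-1},\xi_j\in[-M,M]$,
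$$\Bigl|c_j(Z_{j-1}+\xi_{j-1},\,Z_j+\xi_j)-\bigl(q-2\eta-\tfrac32h_j\rho_j\bigr)\Bigr|<\eta . \tag{7}$$

No other depot can serve such a segment. Indeed, any other depot has ordinate at least $0.25q$, and its abscissa is at distance at least $0.13q$ from $[Z_{j-1},Z_j]$. Its flight would have length at least
$$\Bigl(0.3+\sqrt{0.13^2+0.25^2}+\sqrt{0.43^2+0.25^2}\Bigr)q-O(M)>q .$$

**The covers.** Consider any cover $(z_j)$ with $k\le n$ drones. Put $\omega_0=0$ and $\omega_j=(\Pi+3j)/e_j\le M$ for $j\ge1$. Substituting $\omega$ for $\xi$ gives $\rho_j\le-1$ for all $j$, so
$$c(Z_{j-1}+\omega_{j-1},\,Z_j+\omega_j)>q .$$
By induction and the monotonicity of $c$, we get $z_j\le Z_j+\omega_j$ for all $j\le k$. In particular, $k=n$. The same argument from the right end, with the offsets $-3(n-j)/e_j$, gives $z_j\ge Z_j-M$ for $j\ge1$.

Hence $\xi_j=z_j-Z_j\in[-M,M]$, and drone $j$ belongs to depot $j$. So every semi-integer cover with at most $n$ drones is an integer cover.

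For integer $\xi$ in this range, (7) shows that drone $j$ flies at most $q$ exactly when $\rho_j\ge0$. Conversely, every feasible solution of the auxiliary problem has $-2\le e_j\xi_j\le\Pi$, so it lies in this range. Thus the integer covers with at most $n$ drones correspond exactly to the feasible solutions.

By (7), the length of such a cover differs from $n(q-2\eta)-\frac32\Psi$ by less than $n\eta=\kappa/2$. Therefore a cover of this kind with length at most
$$n(q-2\eta)-\tfrac32(\Psi_0+\kappa K)+\tfrac34\kappa$$
exists exactly for the yes-instances. ∎

## 6 Conclusion

The cost of the cheapest flight over a segment satisfies the Monge inequality for every arrangement of the depots. As a result, MinSum with integer partition points is solvable in time near-linear in $m+L$, with or without a bound on the fleet. A cover at least as good as that of the $O(mnL^2)$ algorithm of [10] is found in $O(\nu(m+L)\log^3(\nu mL))$ time. Both discretized problems are NP-hard for binary input, whereas the problem with real partition points can be solved to relative accuracy $\varepsilon$ with $O(m\nu^2\log^4(m\nu/\varepsilon))$ operations.

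Two questions remain open. One factor $\nu$ in Theorem 3 comes from evaluating a chain of flights one by one, and we do not know whether it can be removed. Our algorithms also use exact arithmetic with square roots, and we make no claim about their bit complexity when the bound $q$ must be met exactly.
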